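# Newton's method for singular systems with constant rank derivatives: a Lipschitz condition on one slice and asymptotically exact thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton's method on singular systems with constant rank derivatives in Euclidean spaces. The center-Lipschitz condition is assumed on a ball, but the two-point Lipschitz condition is assumed only on the slice through the starting point orthogonal to the kernel of the derivative. The theorem contains that of Argyros and Hilout. We then study the longest first step that guarantees convergence when both conditions hold on the ball and the rank is at least two and less than the number of equations. For continuously differentiable Lipschitz functions $L_0\le L$, we find its exact asymptotic value as the normal residual approaches its critical size. For constants $L_0\le L$ on the whole space, we find it up to an absolute factor for every subcritical residual, and asymptotically exactly as $L_0/L\to0$.

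## 1. Introduction

Let $F$ be a continuously differentiable map from an open ball $U(x_0,R)\subseteq\mathbb R^i$ into $\mathbb R^j$, where $0<R\le\infty$. We look for a solution of

$$F'(x)^+F(x)=0, \tag{1.1}$$

where $^+$ denotes the Moore–Penrose inverse, by Newton's method

$$x_{n+1}=x_n-F'(x_n)^+F(x_n)\qquad(n\ge0). \tag{1.2}$$

Norms are Euclidean, and we assume throughout that $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)=r$, with $r\ge1$.

Dedieu and Kim [5] studied (1.2) for analytic maps. Xu and Li [15] used Wang's Lipschitz condition with $L$-average [14]. Argyros and Hilout [2, Theorem 3.3] refined their result with a center-Lipschitz function $L_0\le L$. These criteria involve the condition number $K=\|F'(x_0)^+\|\|F'(x_0)\|$ and the scaled residual $\beta=\|F'(x_0)^+\|\|F(x_0)\|$. For constant $L$, the criterion of [2] forces $L\beta<0.083$, however small $L_0$ is.

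Another line of work starts with Häussler [9] and includes [1], [3], [4], [8], [10], [11]. It combines Lipschitz-type conditions on a full-dimensional set with a further hypothesis of the form $\|F'(y)^+(I-F'(x)F'(x)^+)F(x)\|\le c\|y-x\|$, $c<1$. We do not use that hypothesis. Local results for rank-deficient problems appear in [6], [17], and complexity bounds for regularized methods in [16].

We describe the starting point by two numbers,

$$\eta\ge\|F'(x_0)^+F(x_0)\|,\qquad \rho\ge\|F'(x_0)^+\|\,\|(I-F'(x_0)F'(x_0)^+)F(x_0)\|, \tag{1.3}$$

which bound the first step and the normal residual. We improve on [2] in three ways.

**(a)** The two-point condition is needed only on the $r$-dimensional slice $x_0+(\operatorname{Ker}F'(x_0))^\perp$. Elsewhere the center condition suffices (Theorem 3.2). The resulting explicit criterion does not involve $K$ and is implied by that of [2]. It covers maps whose derivative is Lipschitz on no open set.

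**(b)** Suppose both conditions hold on the ball, $L_0\le L$ are $C^1$, and $2\le r<j$. As $\rho\uparrow1/L(0)$, the supremum of the $\eta$ that guarantee convergence is asymptotic to

$$T-\rho\int_0^TL_0(u)\,du,\qquad\text{where}\quad \rho L(T)=\Big(1-\int_0^TL_0(u)\,du\Big)^2$$

(Theorem 3.4).

**(c)** Suppose in addition that $L_0,L$ are constants and $R=\infty$. For every $0\le\rho<1/L$, this supremum lies between $M/24$ and $6M$, where

$$M=\min\left\{\frac{(1-L\rho)(1-L_0\rho)}{L_0},\ \sqrt{\frac{1-L\rho}{LL_0}}\right\}. \tag{1.4}$$

It is asymptotic to $\sqrt2\,M$ as $L_0\to0$ with $L$ and $\rho$ fixed (Theorem 4.2).

The idea behind (a) is that the slice already parametrizes the image of $F$ near $F(x_0)$, so it controls the curvature of that image. The role of curvature times residual in the local rate of (1.2) is classical [12]. Splitting the new residual into the old normal residual and a linearization error is also standard [8], [9], [17].

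Section 2 contains the auxiliary results and Section 3 the two main theorems. Section 4 gives the comparison with [2], special cases and an example.

## 2. Preliminary results

Translating the variable and multiplying $F$ by a constant, we assume that $x_0=0$ and $\|A^+\|=1$, where $A=F'(0)$. Put

$$V=(\operatorname{Ker}A)^\perp,\quad \Pi=A^+A,\quad P(x)=F'(x)F'(x)^+,\quad B_t=\{x:\|x\|\le t\}.$$

Let $L_0,L$ be positive nondecreasing functions on $[0,R)$, and set

$$\omega(t)=\int_0^tL_0(u)\,du,\qquad \Omega(t)=\int_0^t\omega(u)\,du,\qquad \kappa(t)=\frac{L(t)}{(1-\omega(t))^2}.$$

We call $t$ *admissible* if $0<t<R$ and $\omega(t)<1$.

**Definition 2.1.** The *center condition* is

$$\|F'(x)-A\|\le\omega(\|x\|)\qquad(\|x\|<R). \tag{2.1}$$

The *ball condition* is

$$\|F'(y)-F'(x)\|\le\int_{\|x\|}^{\|x\|+\|y-x\|}L(u)\,du\qquad(\|x\|+\|y-x\|<R). \tag{2.2}$$

The *slice condition* is (2.2) for $x,y\in V$ only, with the left side replaced by $\|(F'(y)-F'(x))\Pi\|$.

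Conditions (2.1) and (2.2) are those of [2]. By subdividing segments, (2.2) makes $F'$ Lipschitz on $B_t$ with constant $L(t)$. The slice condition does the same for $F'\Pi$ on $V\cap B_t$.

**Lemma 2.2.** *If $M_1,M_2$ are matrices of the same size and rank, then*

$$\|M_1M_1^+(I-M_2M_2^+)\|=\|M_2M_2^+(I-M_1M_1^+)\|\le\|M_1^+\|\|M_1-M_2\|. \tag{2.3}$$

*If (2.1) holds, $t$ is admissible and $x\in B_t$, then $\operatorname{rank}F'(x)=r$ and $\|F'(x)^+\|\le1/(1-\omega(t))$. Moreover, each of*

$$P(0)(I-P(x)),\qquad P(x)(I-P(0)),\qquad (I-\Pi)F'(x)^+F'(x)$$

*has norm at most $\omega(\|x\|)$.*

*Proof.* The first two norms in (2.3) both equal the sine of the largest canonical angle between the images [13]. The bound follows from

$$M_1M_1^+(I-M_2M_2^+)=(M_1^+)^T(M_1-M_2)^T(I-M_2M_2^+).$$

For $v\in V$ we have $\|F'(x)v\|\ge(1-\omega(t))\|v\|$. This gives the rank and the bound on $F'(x)^+$. Finally, apply (2.3) to $A,F'(x)$ and to their transposes. ∎

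The next lemma is a quantitative form of the rank theorem. Define

$$E(x)=F(x)-F(0)-Ax,\qquad H(x)=x+A^+E(x)=x_1+A^+F(x)+(I-\Pi)x,$$

$$W_t=\{x\in B_t:\|H(x)\|\le t-\Omega(t)\}.$$

Under (2.1) we have $\|E(x)\|\le\Omega(\|x\|)$.

**Lemma 2.3.** *Assume (2.1), and let $t$ be admissible. For each $x\in W_t$ there is a point $z\in V\cap B_t$, called its companion, such that*

$$H(z)=\Pi H(x),\qquad F(z)=F(x),\qquad P(z)=P(x).$$

*Proof.* For $y\in B:=B_{t-\Omega(t)}$, the map $x\mapsto y-A^+E(x)$ is a contraction of $B_t$ into itself. Thus $H:W_t\to B$ is bijective. Its inverse is $C^1$, since $\|H'-I\|<1$ on a ball slightly larger than $B_t$.

Put $\Phi=F\circ H^{-1}$. Then $A^+\Phi(y)=\Pi y-x_1$, so $\operatorname{Ker}\Phi'(y)\subseteq\operatorname{Ker}A$. Both kernels have dimension $i-r$, hence they coincide. So $\Phi$ is constant on the segment from $y$ to $\Pi y$, that is, $\Phi=\Phi\circ\Pi$ on $B$. Differentiating gives $\Phi'(y)=\Phi'(\Pi y)\Pi=\Phi'(\Pi y)$.

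Take $z=H^{-1}(\Pi H(x))$. It lies in $V$ because $(I-\Pi)H(z)=(I-\Pi)z$. ∎

**Lemma 2.4.** *Assume (2.1) and the slice condition, and let $t$ be admissible. Let $z,z'\in V\cap B_t$, $\Delta=F(z')-F(z)$ and $P(z)w=0$. Then*

$$\|z'-z\|\le\frac{\|\Delta\|}{1-\omega(t)},\qquad |\langle w,\Delta\rangle|\le\tfrac12\kappa(t)\|w\|\|\Delta\|^2,\qquad \|P(z')w\|\le\kappa(t)\|w\|\|\Delta\|.$$

*Proof.* The first bound follows from $\|\Delta-A(z'-z)\|\le\omega(t)\|z'-z\|$. The second follows from the first and $\|\Delta-F'(z)(z'-z)\|\le\frac12L(t)\|z'-z\|^2$.

For the third, use (2.3) with $M_1=F'(z')\Pi$ and $M_2=F'(z)\Pi$. These have the same images as $F'(z')$ and $F'(z)$, and $\|M_1^+\|\le1/(1-\omega(t))$. ∎

The second bound is an inequality of the type used by Federer [7] for sets of positive reach.

We now prepare the counterexamples. Write $\zeta=\xi+\mathrm iy\in\mathbb C=\mathbb R^2$. Let $\varphi:U(0,R)\to\mathbb C$ be smooth in $(\xi,y)$, with $\varphi(0)=0$ and $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. Suppose that, for some $\vartheta<1$,

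$$\|D\varphi(\zeta)\|\le\vartheta\,\omega(|\zeta|),\qquad \|D^2\varphi(\zeta)\|\le\vartheta L(|\zeta|). \tag{2.4}$$

Then

$$F(\zeta)=(\xi-\eta,\ y-\operatorname{Im}\varphi(\zeta),\ \rho-\operatorname{Re}\varphi(\zeta)) \tag{2.5}$$

satisfies (1.3), (2.1) and (2.2). Put $u(\xi)=\varphi(\xi)$ and $\sigma(\xi)=1-\partial_y\operatorname{Im}\varphi(\xi)$. On the real axis the columns of $F'$ are $(1,0,-u')$ and $(0,\sigma,0)$. Newton's method therefore preserves this axis, where it acts by

$$N(\xi)=\xi-\frac{g(\xi)}{1+u'(\xi)^2},\qquad g=\xi-\eta-(\rho-u)u'.$$

We use the standard logarithmic cutoff. For $\delta>0$ there is a smooth $\chi_\delta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$, with $s|\chi_\delta'(s)|+s^2|\chi_\delta''(s)|\le\delta$. A slowly varying function of $\log s$ will do. If $Q$ is smooth, $Q(0)=0$ and $DQ(0)=0$, then $\chi_\delta(|h|)Q(h)$ has first derivative $O(\delta)$ and second derivative $\chi_\delta D^2Q+O(\delta)$.

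**Lemma 2.5.** *Let $L$ be continuous. Suppose that the Newton sequence of (2.5) converges to $\xi^*\in(0,R)$, that $\sigma\ne0$ at the iterates and at $\xi^*$, and that*

$$|\rho-u(\xi^*)|\,|u''(\xi^*)|<1,\qquad (\rho-u(\xi^*))L(\xi^*)>\sigma(\xi^*)^2. \tag{2.6}$$

*Let $\eta'>\eta$, $r\ge2$, $i\ge r$ and $j>r$. Then some smooth map with these dimensions and rank satisfies (2.1), (2.2) and (1.3) with $(\eta',\rho)$, and has a Newton sequence that ends in a cycle of period two.*

*Proof.* We make three local changes to $F$.

*First change.* Subtract $\chi_\delta(|h|)\big(\varphi(\xi^*+h)-\varphi(\xi^*)-D\varphi(\xi^*)h\big)$ from $\varphi$, where $h=\zeta-\xi^*$. For small $\delta$ this preserves the symmetry and (2.4), with a larger $\vartheta<1$. It makes $F$ affine near $\xi^*$. We have

$$(1+u'(\xi)^2)(N(\xi)-\xi^*)=\int_{\xi^*}^{\xi}\big[u'(\xi)^2-u'(s)^2+(\rho-u(s))u''(s)\big]\,ds .$$

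By the first inequality in (2.6), $N$ contracts toward $\xi^*$ on an interval around $\xi^*$ that does not depend on small $\delta$. We may also assume $\sigma\ne0$ there. The new sequence therefore enters the affine region, and reaches $\xi^*$ in finitely many steps. Let $x_k$ be its last term different from $\xi^*$.

*Second change.* Write $F(\xi^*)=f\nu$ with $\|\nu\|=1$ and $f\ge\rho-u(\xi^*)>0$, and let $\sigma=\sigma(\xi^*)$. The vector $\nu$ is orthogonal to both columns of $F'(\xi^*)$. Choose $\Lambda<L(\xi^*)$ with $f\Lambda>\sigma^2$, and add $\frac12\Lambda\chi_{\delta'}(|h|)y^2\nu$ to $F$. For small $\delta'$, its support lies in the affine region and avoids $x_0,\dots,x_k$. Condition (2.1) and the bound $\|F''(\zeta)\|\le L(|\zeta|)$ persist.

On the line $\xi=\xi^*$, the first column of $F'$ is orthogonal to $F$ and to the second column, for $|y|\le\delta'$. With $v(y)=\frac12\Lambda\chi_{\delta'}(|y|)y^2$, Newton's method acts there by

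$$y\mapsto y-\frac{\sigma^2y+(f+v)v'}{\sigma^2+v'^2}.$$

This map is odd, has slope $-f\Lambda/\sigma^2<-1$ at $0$, and vanishes at $\delta'$. Hence it exchanges $y_0$ and $-y_0$ for some $y_0\in(0,\delta')$.

*Third change.* Fix, independently of $\delta'$, a bump function equal to $1$ near $x_k$ whose support avoids $\xi^*$ and the other iterates. Add to $F$ its product with the vector $-F'(x_k)(0,y_0)^T$. Now $x_{k+1}=\xi^*+\mathrm iy_0$, which lies on the cycle.

This term is $O(\delta')$ in $C^2$ and its derivative vanishes near $0$. The slack in (2.4) therefore preserves (2.1) and (2.2). The normal residual at $0$ is unchanged, and the first step changes by at most $\delta'$.

Finally, pass to $(\zeta,v_1,v_2)\mapsto(F(\zeta),v_1,0)\in\mathbb R^j$, with $v_1\in\mathbb R^{r-2}$ and $v_2\in\mathbb R^{i-r}$. ∎

**Lemma 2.6.** *Let $\rho>0$ and $0<\xi^*<R$. Suppose that $0\le\rho u''<1$ on $[0,\xi^*]$, that $2u(\xi^*)\le\rho$, and that $\eta=\xi^*-(\rho-u(\xi^*))u'(\xi^*)$. Then the Newton sequence of (2.5) increases to $\xi^*$, and the first inequality in (2.6) holds.*

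*Proof.* On $[0,\xi^*]$ we have $0\le u\le\rho/2$, so $0\le(\rho-u)u''<1$ and $g'>0$. Since $g(\xi^*)=0$, it follows that $N(\xi)>\xi$ on $[0,\xi^*)$.

The function $(1+u'^2)(\xi^*-N)$ vanishes at $\xi^*$ and has derivative $-u''[\rho-u-2u'(\xi^*-\xi)]$. By convexity the bracket is at least $\rho-2u(\xi^*)\ge0$. Thus $N\le\xi^*$ on $[0,\xi^*]$. ∎

## 3. Semilocal convergence of Newton's method

**Definition 3.1.** For $\eta<R$ and $\rho$ as in (1.3), and for admissible $t$, put

$$m=\rho+\Omega(\eta),\qquad \alpha=\rho\,\omega(\eta)+\Omega(\eta),$$

$$\omega_t=\omega(t),\qquad \theta=\frac{2\omega_t}{1-\omega_t},\qquad q=\theta+(1+\theta)\kappa(t)m .$$

**Theorem 3.2.** *Let $F$ satisfy the center condition and the slice condition. Suppose that, for some admissible $t$,*

$$q<1,\qquad (\eta+\omega_tm+\theta\alpha)^2+\left(\frac{\omega_t\alpha}{(1-\omega_t)(1-q)}\right)^2\le(t-\Omega(t))^2. \tag{3.1}$$

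*Then the sequence (1.2) stays in $B_t$ and converges to a solution $x^*\in W_t$ of (1.1). We have $\|x_2-x_1\|\le\alpha/(1-\omega(\eta))$ and, for $n\ge1$,*

$$\|x_{n+1}-x_n\|\le\frac{\alpha q^{n-1}}{1-\omega_t},\qquad \|x_n-x^*\|\le\frac{\alpha q^{n-1}}{(1-\omega_t)(1-q)}. \tag{3.2}$$

*Moreover, $x^*$ minimizes $\|F\|$ on $W_t$. More precisely,*

$$\|F(x)\|^2\ge\|F(x^*)\|^2+(1-\kappa(t)m)\|F(x)-F(x^*)\|^2\qquad(x\in W_t). \tag{3.3}$$

*Proof.* Write

$$d_n=x_{n+1}-x_n,\qquad f_n=\|F(x_n)\|,\qquad a_n=\|P(x_n)F(x_n)\|,$$

$$w_n=(I-P(x_n))F(x_n),\qquad \Delta_n=F(x_{n+1})-F(x_n),\qquad e_n=\Delta_n-F'(x_n)d_n.$$

Then $F(x_{n+1})=w_n+e_n$ and $\langle w_n,e_n\rangle=\langle w_n,\Delta_n\rangle$. Hence

$$a_{n+1}\le\|P(x_{n+1})w_n\|+\|e_n\|,\qquad f_{n+1}^2=f_n^2-a_n^2+2\langle w_n,\Delta_n\rangle+\|e_n\|^2, \tag{3.4}$$

$$\Pi H(x_{n+1})=x_1+A^+w_n+A^+e_n. \tag{3.5}$$

We prove by induction on $n\ge1$ that $x_n\in B_t$, that $x_n$ has a companion $z_n\in V\cap B_t$, and that $f_n\le m$ and $a_n\le\alpha q^{n-1}$.

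The point $x_1\in V\cap B_\eta$ is its own companion. Since $\|e_0\|\le\Omega(\eta)$, we have $f_1\le m$, and Lemma 2.2 gives $a_1\le\alpha$.

Assume the claim up to $n$. By Lemma 2.2, $\|d_k\|\le a_k/(1-\omega_t)$ and $\|(I-\Pi)d_k\|\le\omega_t\|d_k\|$ for $1\le k\le n$. Also $\|A^+w_n\|\le\|P(0)w_n\|\le\omega_tm$. In particular,

$$\|(I-\Pi)x_{n+1}\|\le\frac{\omega_t\alpha}{(1-\omega_t)(1-q)}. \tag{3.6}$$

Apply $A^+$ to $w_n=F(0)+Ax_{n+1}+E(x_n)+(F'(x_n)-A)d_n$. This gives

$$\|\Pi x_{n+1}+A^+E(x_n)\|\le\eta+\omega_tm+\theta\alpha .$$

Together with (3.6) and (3.1), this yields $\|x_{n+1}+A^+E(x_n)\|\le t-\Omega(t)$. Hence $x_{n+1}\in B_t$.

The center condition now gives $\|e_n\|\le2\omega_t\|d_n\|\le\theta a_n$. By (3.5), (3.6) and (3.1), $x_{n+1}\in W_t$, so Lemma 2.3 supplies its companion.

We have $\|\Delta_n\|\le(1+\theta)a_n$. Applying Lemma 2.4 to $z_n,z_{n+1}$ in (3.4), we get $a_{n+1}\le qa_n$ and

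$$f_{n+1}^2\le f_n^2-\big(1-\kappa(t)m(1+\theta)^2-\theta^2\big)a_n^2=f_n^2-(1+\theta)(1-q)a_n^2 .$$

This completes the induction, and the bounds on the steps and errors follow.

The limit lies in $W_t$. It solves (1.1) because $F'(x)^+$ is continuous at constant rank. Finally, apply Lemma 2.4 to the companions of $x^*$ and $x$, with $w=F(x^*)$. Since $\|w\|\le m$, this gives (3.3). ∎

We next ask how long the first step may be under the two conditions of [2].

**Definition 3.3.** Fix $R,L_0,L$ and integers $r\ge2$, $i\ge r$, $j>r$. Let $\eta^*(\rho)$ be the supremum of all $\eta\ge0$ with the following property: for every $F$ satisfying the rank assumption, (1.3), (2.1) and (2.2), the sequence (1.2) is well defined and converges to a solution of (1.1).

**Theorem 3.4.** *In the setting of Definition 3.3, let $L_0\le L$ be continuously differentiable. For $\rho<1/L(0)$ close to $1/L(0)$, let $T$ be the admissible solution of $\rho\kappa(T)=1$. Then*

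$$\lim_{\rho\uparrow1/L(0)}\frac{\eta^*(\rho)}{T-\rho\,\omega(T)}=1 .$$

*In particular, $\eta^*(\rho)=0$ for $\rho\ge1/L(0)$.*

*Proof.* Put

$$\ell=L(0),\qquad \varepsilon=1-\ell\rho,\qquad \mu=1-L_0(0)\rho,\qquad \psi(t)=t-\rho\,\omega(t).$$

We write $\asymp$ for equality up to positive bounded factors as $\varepsilon\to0$. Since $\kappa(0)=\ell$ and $\kappa'(0)>0$, we have $T\asymp\varepsilon$. Either $L_0(0)<\ell$ and $\mu\asymp1$, or $L_0(0)=\ell$ and $\mu=\varepsilon$.

The function $\psi$ is concave, and $1-\rho L_0(T)\le\psi'\le\mu$ on $[0,T]$. The lower bound is $\asymp1$ in the first case. In the second it is at least $1-(1-\omega(T))^2\asymp\varepsilon$. Thus $\psi(T)\asymp\varepsilon\mu$.

**Lower bound.** Fix $0<c<c'<1$, and put $\eta=c\psi(T)$ and $\tau=c'T$. All $O$- and $o$-terms below are uniform in $F$ and in the iteration index. For small $\varepsilon$ and some $c_1>0$,

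$$\psi(\tau)-\eta\ge(c'-c)\psi(T),\quad m=\rho+O(\varepsilon^2\mu^2),\quad \alpha=O(\varepsilon\mu),\quad m\kappa(\tau)\le1-2c_1\varepsilon . \tag{3.7}$$

We keep the notation of the preceding proof. Companions are taken for one fixed admissible $t_0$. The set $W_{t_0}$ contains a ball about $0$ whose radius does not depend on $F$. We prove by induction that

$$\|x_k\|\le\varepsilon^{3/4},\qquad a_k\le\mu\varepsilon^{3/4},\qquad \|z_k\|\le\tau,\qquad f_k\le m. \tag{3.8}$$

This holds for $k=1$. Assume it for $1\le k\le n$. For these $k$ we have $\|x_{k+1}\|\le3\varepsilon^{3/4}$, and (2.2) gives

$$\|e_k\|\le\tfrac12\Lambda a_k^2,\qquad \Lambda:=\kappa(3\varepsilon^{3/4})=\kappa(\tau)+O(\varepsilon^{3/4}). \tag{3.9}$$

*Step 1: the next companion lies in $B_\tau$.* Write $z=z_n$, $z'=z_{n+1}$, $w=w_n$ and $v=A^+w$. Lemma 2.4 gives $\|z'-z\|=O(\mu\varepsilon^{3/4})$. Since $P(z)w=0$, Lemma 2.2 gives $\|v\|\le m\,\omega(\tau)$. By (3.5),

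$$z'=x_1+v+A^+e_n-A^+E(z'). \tag{3.10}$$

Therefore

$$\|z'\|\le\tau-(\psi(\tau)-\eta)+o(\varepsilon\mu)+\|A^+E(z')\|.$$

Suppose that $\|z'\|>\tau$. By (3.7), we reach a contradiction once we show $A^+E(z')=o(\varepsilon\mu)$. If $\mu\asymp1$, this follows from $E(z')=O(\varepsilon^{3/2})$.

Let $\mu=\varepsilon$. Then $\|z\|=\tau+O(\varepsilon^{7/4})$, and $z=v+O(\varepsilon^{7/4})$ by (3.10). Since $P(z)w=0$,

$$\langle w,(F'(z)-A)v\rangle=-\|P(0)w\|^2\le-\|v\|^2 .$$

It follows that $\langle w,(F'(z)-A)z\rangle\le-(1-o(1))\|z\|^2$.

The function $s\mapsto F'(sz)z$ is Lipschitz on $[0,1]$. Write its derivative as $\|z\|^2G(s)$. Then

$$\|G(s)\|\le\ell+o(1),\qquad \|w\|\le\ell^{-1}+o(1),\qquad \int_0^1\langle w,G(s)\rangle\,ds\le-1+o(1).$$

Expanding the square gives $\int_0^1\|G(s)+\ell^2w\|^2ds=o(1)$. Since $E(z)=\|z\|^2\int_0^1(1-s)G(s)\,ds$, we obtain

$$A^+E(z)=-\tfrac12\ell^2\|z\|^2v+o(\varepsilon^2)=o(\varepsilon^2).$$

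Also $E(z')-E(z)=O(\varepsilon^{11/4})$. This gives the contradiction, so $\|z_{n+1}\|\le\tau$.

*Step 2: the residual decreases.* For $1\le k\le n$ put $e'=P(x_k)e_k$ and $e''=e_k-e'=(I-P(x_k))\Delta_k$. Lemma 2.4 gives $2\|e''\|\le\kappa(\tau)\|\Delta_k\|^2$.

If $2\|e''\|>\kappa(\tau)a_k^2$, then (3.9) gives $\|e'\|^2\le\frac14(\Lambda^2-\kappa(\tau)^2)a_k^4=O(\varepsilon^{3/4})a_k^4$. In that case

$$\|\Delta_k\|^2\le a_k^2+2a_k\|e'\|+\|e_k\|^2\le(1+O(\varepsilon^{9/8}))a_k^2 .$$

So in every case $2\|e''\|\le(\kappa(\tau)+o(\varepsilon))a_k^2$. By (3.4) and (3.7),

$$f_{k+1}^2\le f_k^2-c_1\varepsilon a_k^2 . \tag{3.11}$$

In particular, $f_{n+1}\le m$.

*Step 3: the total decrease is small.* Let $\rho_0=\|w_0\|\le\rho$ and $d=\|z'-x_1\|=O(\varepsilon)$. Since $F(z')=w_0+A(z'-x_1)+E(z')$, we have

$$f_{n+1}\ge\sqrt{\rho_0^2+d^2}-\Omega(\|z'\|),\qquad f_1\le\rho_0+\Omega(\eta).$$

Furthermore,

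$$\sqrt{\rho_0^2+d^2}-\rho_0\ge\sqrt{\rho^2+d^2}-\rho\ge\frac{\|z'\|^2-2\tau\eta}{2\rho}-O(\varepsilon^4).$$

As $L_0(0)\le1/\rho$, we also have $\Omega(\|z'\|)\le\|z'\|^2/(2\rho)+O(\varepsilon^3)$. Hence $f_1-f_{n+1}=O(\varepsilon^2\mu)$. Summing (3.11) gives $\sum_{k=1}^na_k^2=O(\varepsilon\mu)$.

*Step 4: the drift along the kernel is small.* By (3.4), (3.7), (3.9) and Lemma 2.4,

$$a_{k+1}\le(1-2c_1\varepsilon)a_k+O(a_k^2).$$

Summation gives $a_{n+1}+2c_1\varepsilon\sum_{k=1}^na_k=O(\varepsilon\mu)$. So $a_{n+1}=O(\varepsilon\mu)$ and $\sum_{k=1}^na_k=O(1)$.

For $1\le k\le n+1$ we have $\Pi x_k=H(z_k)-A^+E(x_k)=O(\varepsilon)$. Put $b_k=\varepsilon+\|(I-\Pi)x_k\|$. Then $b_1=\varepsilon$, and Lemma 2.2 gives $b_{k+1}\le(1+Ca_k)b_k$ for $k\le n$, with a uniform constant $C$. Thus $\|x_{n+1}\|=O(\varepsilon)$.

This proves (3.8) for $n+1$ when $\varepsilon$ is small. Hence $\sum a_k<\infty$, and the sequence converges to a solution of (1.1). We conclude that $\eta^*(\rho)\ge c\psi(T)$.

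**Upper bound.** Fix a small $\delta>0$. Choose one of the cutoffs of Section 2, denoted $\chi$, such that $\|D^2(\chi(|\zeta|)\zeta^3/6)\|\le(1+\delta)|\zeta|$ and such that $L_0(s)\ge L_0(0)+(1-\delta^2)L_0'(0)s$ on its support. Then

$$\varphi(\zeta)=(1-\varepsilon^2)\left[\tfrac12L_0(0)\zeta^2+\tfrac16(1-\delta)L_0'(0)\chi(|\zeta|)\zeta^3\right]$$

satisfies $\|D^2\varphi(\zeta)\|\le(1-\varepsilon^2)L_0(|\zeta|)$, and hence (2.4).

Take $\xi^*=(1+\delta)T$. For small $\varepsilon$, the function $\varphi$ is holomorphic near $[0,\xi^*]$, so $\sigma=1-u'>0$ there. With constants $C$ independent of $\delta$, and $\varepsilon$ small in terms of $\delta$,

$$u(\xi^*)=O(\varepsilon^2),\qquad 0\le\omega(\xi^*)-u'(\xi^*)\le C\delta\varepsilon^2 .$$

If $\delta$ is small enough, then on $[0,\xi^*]$

$$0\le\rho u''\le\rho L(\xi^*)\le(1-\omega(T))^2+C\delta\varepsilon<1 .$$

Thus Lemma 2.6 applies, with

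$$\eta\le\psi(\xi^*)+C\delta\varepsilon^2\le(1+C'\delta)\psi(T),$$

where $C'$ is also independent of $\delta$. The second inequality in (2.6) holds as well, because $\kappa'(0)>0$ gives

$$\frac{(\rho-u(\xi^*))L(\xi^*)}{(1-u'(\xi^*))^2}=\rho\kappa((1+\delta)T)+O(\varepsilon^2)>1 .$$

Lemma 2.5 yields $\eta^*(\rho)\le(1+C'\delta)\psi(T)$.

Letting $c\to1$ and $\delta\to0$ proves the limit. The last assertion follows because $\eta^*$ is nonincreasing. ∎

**Remark 3.5.** For $2\le r<j$, the slice in Theorem 3.2 cannot be replaced by an arbitrary hyperplane of it. Let $L_0$ be constant, $\rho=0$, and $\eta>0$ arbitrarily small. Take $\varphi(\zeta)=u(\xi)$, where $|u''|\le L_0/2$, $u=0$ near $0$, and $u$ is a negative constant near $\eta$. Run the construction of Lemma 2.5 with $\xi^*=\eta$ and $\Lambda$ large. The second change has zero derivative on $y=0$. The resulting map satisfies (2.1), satisfies (2.2) with $L=L_0$ on the hyperplane $y=0$, and has a cycling Newton sequence.

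## 4. Special cases and applications

We begin with the comparison with [2, Theorem 3.3]. That theorem assumes (2.1) and (2.2) for functions $L_0\le L$ on $[0,\infty)$, with $R=b\beta$, $b=1/(1-a)$ and $0\le a<1$. It also requires $p\le a$ for an explicit constant $p$. Dropping nonnegative terms, and denominators in $(0,1]$, from $p$ shows that its hypotheses imply

$$\tfrac{1+\sqrt5}{2}\,\big(1+(b+1)K\big)\,\delta\le a,\qquad \delta:=\beta L(b\beta). \tag{4.1}$$

**Proposition 4.1.** *Assume the hypotheses of [2, Theorem 3.3], take equality in (1.3), and let $\eta>0$. Then (3.1) holds with $t=(1+3\delta)\eta<b\eta$, and*

$$\|x_{n+1}-x_n\|\le\tfrac a3\,(0.91a)^{n-1}\|x_1-x_0\|\qquad(n\ge1).$$

*Proof.* Since $K\ge1$ and $a/(b+2)=(b-1)/(b(b+2))<0.134$, (4.1) gives $\delta<0.083$ and $4.85\delta\le a\le b-1$. So $t<b\eta\le R$ and $t\le1.25\eta$.

We have $\eta^2+\rho^2\le\beta^2$, and $L_0\le L\le\delta/\beta$ on $[0,t]$. Therefore

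$$m\le\beta,\qquad \alpha\le1.12\,\delta\eta,\qquad \omega_t\le1.25\,\delta\eta/\beta<0.104,$$

$$\theta\le2.8\,\delta,\qquad \kappa(t)m\le1.25\,\delta,\qquad q\le4.4\,\delta\le0.91a .$$

The four quantities

$$\omega_tm,\qquad \theta\alpha,\qquad \frac{\omega_t\alpha}{(1-\omega_t)(1-q)},\qquad \Omega(t)$$

are at most $1.25$, $0.27$, $0.21$ and $0.79$ times $\delta\eta$, respectively. Their sum is less than $3\delta\eta=t-\eta$, which gives (3.1). The estimate follows from (3.2). ∎

The corresponding bounds in [2] are $a^n\|x_1-x_0\|$ for the steps and $b\eta$ for $\|x^*-x_0\|$. Its separate estimate $\|x_2-x_1\|\le p_0\eta$ is also recovered. Indeed, with $\bar\delta_1=\int_0^\beta L_0(b\beta+u)\,du$, we have $\alpha/(1-\omega(\eta))\le1.12\,\bar\delta_1\eta/(1-\bar\delta_1)$, whereas $p_0\ge3\bar\delta_1/(1-\bar\delta_1)$.

We turn to the Kantorovich case.

**Theorem 4.2.** *Let $0<L_0\le L$ be constants, and let $0\le\rho<1/L$.*

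*(a) Under the center and slice conditions, (1.2) converges to a solution of (1.1) if*

$$24L_0\eta\le(1-L\rho)(1-L_0\rho),\qquad 2LL_0\eta^2\le1-L\rho,\qquad R>\frac{3\eta}{2(1-L_0\rho)} .$$

*(b) In the setting of Definition 3.3 with $R=\infty$, we have $M/24\le\eta^*(\rho)\le6M$, with $M$ given by (1.4).*

*(c) In the same setting, with $L$ and $\rho$ fixed,*

$$\eta^*(\rho)\sim\sqrt{\frac{2(1-L\rho)}{LL_0}}\qquad(L_0\to0).$$

*Proof.* Replacing $F$ by $LF(\cdot/L)$, we may assume $L=1$ and $L_0=\lambda\le1$. Put $\varepsilon=1-\rho$ and $\mu=1-\lambda\rho\ge\varepsilon$.

(a) We may assume $\eta>0$. Take $t=3\eta/(2\mu)$. Then $\omega_t\le\varepsilon/16$, $m\le1-\frac34\varepsilon$ and $\alpha\le\eta$. Hence

$$q=\frac{2\omega_t}{1-\omega_t}+\frac{m(1+\omega_t)}{(1-\omega_t)^3}\le m+6.8\,\omega_t\le1-0.32\,\varepsilon .$$

Now $t-\eta-\omega_t\rho=\eta/2$, while

$$\omega_t\Omega(\eta)+\theta\alpha+\frac{\omega_t\alpha}{(1-\omega_t)(1-q)}+\Omega(t)\le(0.01+0.14+0.21+0.05)\eta .$$

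So (3.1) holds.

(b) The lower bound follows from (a). For the upper bound, first take $\varphi(\zeta)=u(\xi)$, where $u(0)=0$ and $-u'$ is a smooth approximation of $\min\{\lambda\xi,\eta-\xi\}$ with compact support in $(0,\eta)$. We can arrange that (2.4) holds and that $-u(\eta)$ is arbitrarily close to $\lambda\eta^2/(2+2\lambda)$, the area under this triangle.

Then $x_1=\eta$ solves (1.1), $u''(\eta)=0$ and $\sigma=1$. Lemma 2.5 applies as soon as $\rho-u(\eta)>1$. Thus

$$\eta^*(\rho)\le\sqrt{2(1+\lambda)\varepsilon/\lambda}\le2\sqrt{\varepsilon/\lambda}. \tag{4.2}$$

It remains to show $\eta^*(\rho)\le6\varepsilon\mu/\lambda$.

If $\varepsilon\ge\lambda\rho$, then $\varepsilon\ge\lambda/(1+\lambda)$ and $\mu\ge1/(1+\lambda)$. Hence (4.2) gives $\eta^*(\rho)\le\sqrt2(1+\lambda)^2\varepsilon\mu/\lambda<6\varepsilon\mu/\lambda$.

If $\varepsilon<\lambda\rho$, choose $\vartheta<1$ with $\varepsilon\le\vartheta\lambda\rho$. Take $\varphi=\vartheta\lambda\zeta^2/2$ and $\xi^*=\varepsilon/(\vartheta\lambda)$. Then $u(\xi^*)\le\varepsilon\rho/2$ and $\rho-u(\xi^*)>\rho^2=\sigma(\xi^*)^2$. Lemmas 2.6 and 2.5 apply with $\eta=\xi^*(1-\vartheta\lambda\rho+\varepsilon^2/2)$. Letting $\vartheta\to1$ gives $\eta^*(\rho)\le\frac32\varepsilon\mu/\lambda$.

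(c) The upper bound is the first inequality in (4.2). For the lower bound, fix $0<c<1$ and take $\eta=c\sqrt{2\varepsilon/\lambda}$ and $t=2\eta$. As $\lambda\to0$ we have $\omega_t\to0$, $q\to\rho+c^2\varepsilon<1$ and $\eta\to\infty$, while $\alpha$ and $\Omega(t)$ stay bounded. So (3.1) holds for small $\lambda$. ∎

Thus, for constants, the explicit criterion (3.1) is optimal in $\eta$ up to an absolute factor, and it is asymptotically exact as $L_0/L\to0$.

**Application 4.3.** Let $\lambda=L_0/L\le1/20$ and $R\ge2\beta$. Under the center and slice conditions, the single inequality

$$L\beta\le1-320\lambda^2$$

guarantees convergence. Indeed, with equality in (1.3),

$$1-L\rho\ge1-L\beta+\tfrac12L^2\eta^2\ge\sqrt{640}\,L_0\eta,\qquad 1-L_0\rho\ge0.95,$$

so Theorem 4.2(a) applies. For $2\le r<j$, Theorem 3.4 shows that no bound on $L\beta$ above $1$ suffices. In contrast, (4.1) requires $L\beta<0.083$ for every $\lambda$.

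**Example 4.4.** Let $h\in C^1(\mathbb R)$ satisfy $h(0)=0$ and $|h'|\le1/4$, with $h'$ nowhere differentiable. On $U(0,0.1)\subset\mathbb R^2$ define

$$F(\xi,y)=\big(s-0.02,\ 0.5+\tfrac12s^2\big),\qquad s=\xi(1+h(y)).$$

The rank is $1$, $V$ is the $\xi$-axis, $\eta=0.02$ and $\rho=0.5$. Since

$$\|F'(x)-A\|\le(1/16+1.025^4)^{1/2}\|x\|,$$

we may take $L_0=1.1$. The slice condition holds with $L=1$. (Theorem 3.2 does not need $L_0\le L$.)

For $t=0.06$ we find $q<0.8$ and $t-\Omega(t)>0.058$. The two quantities squared on the left of (3.1) are below $0.055$ and $0.004$. Hence Theorem 3.2 applies. However, $F'$ has the entry $\xi h'(y)$, which is Lipschitz on no open set, so (2.2) fails for every $L$.

**Application 4.5.** For constants, Theorem 3.4 reads

$$\eta^*(\rho)\sim\frac{(1-L\rho)(1-L_0\rho)}{2L_0}\qquad(\rho\uparrow1/L).$$

For the Smale-type functions $L_0(u)=2\gamma_0(1-\gamma_0u)^{-3}$ and $L(u)=2\gamma(1-\gamma u)^{-3}$, with $R\le1/\gamma$, we have $T\sim(1-2\gamma\rho)/(4\gamma_0+3\gamma)$. Expanding $T-\rho\,\omega(T)$ gives, as $\rho\uparrow1/(2\gamma)$,

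$$\eta^*(\rho)\sim\frac{(1-\gamma_0/\gamma)(1-2\gamma\rho)}{4\gamma_0+3\gamma}\quad(0<\gamma_0<\gamma),\qquad \eta^*(\rho)\sim\frac{11(1-2\gamma\rho)^2}{98\gamma}\quad(\gamma_0=\gamma).$$

These thresholds refer to all maps satisfying (2.1) and (2.2). Our counterexamples are smooth but not analytic.

## Conclusion

For systems with constant rank derivatives, a center-Lipschitz condition on a ball and a two-point condition on one $r$-dimensional slice give a semilocal theorem that contains the one in [2]. When both conditions hold on the ball and $2\le r<j$, we found the exact asymptotic convergence threshold in two regimes: near the critical residual for $C^1$ functions $L_0\le L$, and as $L_0/L\to0$ for constants on the whole space. Away from these regimes the threshold for constants is determined up to an absolute factor, and its exact value remains open.
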